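# The Worst-Case Cost of Auto-conditioning in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The auto-conditioned methods AC-SDM and AC-NGDM replace line search by a running maximum of local curvature estimates, started from a guess $L_0$ for the Lipschitz constant $L$. Their known convergence rates begin at an unspecified iteration and depend on the level set reached there. We determine their complexity in terms of the initial data. Let $\kappa=L/L_0$, let $\alpha>1$ be the stepsize parameter, and put $Q=\exp\bigl(\ln^2(\kappa/\ln\kappa)/(2\ln 2\alpha)\bigr)$. Up to powers of $\kappa$, the classical $O(\varepsilon^{-2})$ bound for nonconvex problems is multiplied by exactly $Q$. For convex problems with any fixed number $m\ge2$ of objectives, the $O(\varepsilon^{-1})$ bound is multiplied by $Q^2$, whereas for $m=1$ the factor $Q$ enters only a lower-order term. The convex factor is $Q^{2+o(1)}$ uniformly in $m\ge2$. Adding a gradient difference to the curvature estimate makes all these factors polynomial in $\kappa$.

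## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x):=(f_1(x),\dots,f_m(x))^T,$$

where every gradient $\nabla f_i$ is Lipschitz continuous with constant $L$.

The basic first-order method for this problem is the steepest descent method of Fliege and Svaiter (2000). With a line search, or with a stepsize of order $1/L$, it needs $O(\varepsilon^{-2})$ iterations for nonconvex objectives and $O(\varepsilon^{-1})$ for convex ones (Fliege et al. 2019; Tanabe et al. 2023). Every step decreases every objective, so the iterates stay in the initial level set.

Several recent methods need neither a line search nor the value of $L$. Hoai and Yen (2025) use gradient differences and obtain descent from some iteration onward. Gonçalves et al. (2026) and De Santis et al. (2026) prove complexity bounds for AdaGrad-type stepsizes.

For one objective, Lan et al. (2024) introduced the auto-conditioned rule considered here. On a compact feasible set, their bound in terms of its diameter has only an additive $O(\log(L/L_0))$ overhead. Yagishita and Ito (2025) removed compactness, but their bound contains the length of the longest unsuccessful step, which depends on the trajectory.

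Jiang (2026) extended the rule to several objectives, with one shared estimate (AC-SDM) or one estimate per objective (AC-NGDM). The rates proved there hold after the last unsuccessful iteration, and their constants refer to the level set at that iteration. This leaves a question open. *How large can that level set become, and how many iterations do the methods need when counted from the starting point?*

The question matters more when $m\ge2$. With one convex objective, the iterates eventually recover from an increase. With several, an increase can send the method to another part of the Pareto front for good. We show that the answer is governed by

$$Q=Q(\kappa):=\exp\left(\frac{\ln^2(\kappa/\ln\kappa)}{2\ln(2\alpha)}\right),\qquad \kappa:=\frac L{L_0},$$

which grows faster than every power of $\kappa$. Our contributions are the following.

- We determine the worst-case number of iterations of both methods, for fixed $m$ and up to powers of $\kappa$ (Theorem 8). In the table, $G$ is an optimality gap defined in Section 2, and $R$ bounds the diameter of the initial level set.

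| Problem class | Classical bound $K$ | AC-SDM and AC-NGDM |
|---|---|---|
| nonconvex, $m\ge1$ | $LG(x^0)/\varepsilon^2$ | $QK$ |
| convex, $m=1$ | $LR^2/\varepsilon$ | $K+\sqrt{QK}$ |
| convex, $m\ge2$ | $LR^2/\varepsilon$ | $Q^2K$ |

- The last row is attained with two objectives, one of them linear. On such a problem, both methods can also stop at a Pareto solution where an objective has *increased* by about $Q$ times the initial gap (Theorem 7).
- The natural bound on the number of ascent steps of AC-NGDM grows linearly with $m$. We nevertheless prove complexity bounds that do not depend on $m$ (Theorems 2 and 3).
- A change in the curvature estimate gives polynomial dependence on $\kappa$, with no extra evaluations and no rejected steps (Theorem 9).

The closest lower bound we know is due to Yang et al. (2023). They show that scalar gradient descent with untuned stepsizes $\eta/\sqrt k$ pays a factor exponential in $(\eta L)^2$. Their example climbs and then lands on an almost flat slope, and our examples follow this pattern. Here, however, the stepsize reacts to the function, so the climb must be balanced against the growth of the estimate. In the convex case the initial level set must also be kept small.

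Section 2 recalls the methods. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the modified estimate, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations and definitions

Let $[m]=\{1,\dots,m\}$, and let $\Delta_m$ be the unit simplex. Vector inequalities are componentwise, and $\Omega(x)=\{y:f(y)\le f(x)\}$. For $w\in\Delta_m$ put

$$f_w=\sum_i w_if_i,\qquad G_w(x)=f_w(x)-\inf f_w\in[0,\infty],\qquad G(x)=\inf_{w\in\Delta_m}G_w(x).$$

In particular, $G(x)\le\min_i(f_i(x)-\inf f_i)$. The descent lemma gives

$$\|\nabla f_w(x)\|^2\le 2LG_w(x).\tag{1}$$

The steepest descent direction $v(x)$ satisfies $\|v(x)\|=\min_{w\in\Delta_m}\|\nabla f_w(x)\|$, and it vanishes exactly at Pareto critical points. For convex problems we use the merit function

$$u_0(x)=\sup_{y}\min_{i\in[m]}\{f_i(x)-f_i(y)\},$$

which vanishes exactly at weak Pareto solutions (Tanabe et al. 2024). The next facts are standard.

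**Lemma 1.** *Let all $f_i$ be convex, and let $\Omega(x)$ have diameter at most $D$. Then $u_0(x)=\min_wG_w(x)\le LD^2/2$, and the supremum defining $u_0(x)$ is attained in $\Omega(x)$.*

*Proof.* The function $f_w(x)-f_w(y)$ is continuous, linear in $w$ and concave in $y$, and $\Delta_m$ is compact. The minimax theorem of Sion (1958) gives the equality. The function $\min_i\{f_i(x)-f_i(\cdot)\}$ is nonnegative exactly on the compact set $\Omega(x)$, so it has a maximizer $z$ there. If $G_w(x)=u_0(x)$, then $f_w(x)-f_w(z)\ge G_w(x)$. Thus $z$ minimizes $f_w$, and $u_0(x)\le\frac L2\|x-z\|^2$. ∎

### 2.2 The auto-conditioned methods

Fix $\alpha>1$ and $0<L_0\le L$, and write $q=2\alpha$. We state the two methods of Jiang (2026) together, without their stopping tests.

> **Algorithm 1 (AC-SDM and AC-NGDM).** Choose $x^0$, and set $\gamma_i^1=L_0$ for $i\in[m]$. For $k=1,2,\dots$:
>
> 1. Compute $d^k=\arg\min_d\bigl\{\max_i\langle\nabla f_i(x^{k-1}),d\rangle/\gamma_i^k+\frac\alpha2\|d\|^2\bigr\}$ and $x^k=x^{k-1}+d^k$.
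> 2. Set $L_i^k=2\bigl(f_i(x^k)-f_i(x^{k-1})-\langle\nabla f_i(x^{k-1}),d^k\rangle\bigr)/\|d^k\|^2$, with $0/0=0$.
> 3. Set $\gamma_i^{k+1}=\max\{\gamma_i^k,\max_jL_j^k\}$ in AC-SDM, or $\gamma_i^{k+1}=\max\{\gamma_i^k,L_i^k\}$ in AC-NGDM.

For $m=1$, both methods reduce to the smooth case of the method of Yagishita and Ito (2025). Both satisfy

$$\max\{\gamma_i^k,L_i^k\}\le\gamma_i^{k+1}\le L.\tag{2}$$

Write $s_k=\|d^k\|$ and $\gamma_w^k=\sum_iw_i\gamma_i^k$. We want to estimate

$$T_v=\min\{k:\|v(x^k)\|\le\varepsilon\},\qquad T_u=\min\{k:u_0(x^k)\le\varepsilon\}.$$

Constants in $O(\cdot)$ depend only on $\alpha$. The next lemma shows that every fixed scalarization $f_w$ obeys the inequalities of a scalar auto-conditioned method with estimates $\gamma_w^k$.

**Lemma 2.** *The following statements hold.*

*(a) A vector $d$ equals $d^k$ if and only if $\langle\nabla f_i(x^{k-1}),d\rangle\le-\alpha\gamma_i^k\|d\|^2$ for all $i$, and $\nabla f_w(x^{k-1})=-\alpha\gamma_w^kd$ for some $w\in\Delta_m$. We denote such a weight by $w^k$.*

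*(b) For every $w\in\Delta_m$,*

$$\alpha\gamma_w^ks_k\le\|\nabla f_w(x^{k-1})\|,\qquad f_w(x^k)-f_w(x^{k-1})\le\bigl(\tfrac12\gamma_w^{k+1}-\alpha\gamma_w^k\bigr)s_k^2.$$

*(c) For every $w\in\Delta_m$ and $j<k$,*

$$f_w(x^k)-f_w(x^j)\le\frac{\gamma_w^{k+1}}2\max_{j<l\le k}s_l^2-\frac{L_0}2\sum_{j<l\le k}s_l^2 .$$

*Proof.* By duality, $-\alpha d^k$ is the element of least norm in the convex hull of the vectors $\nabla f_i(x^{k-1})/\gamma_i^k$. An element $p$ of this hull has least norm if and only if its inner product with each of these vectors is at least $\|p\|^2$. The substitution $\lambda_i=w_i\gamma_i^k/\gamma_w^k$ shows that the hull consists of the vectors $\nabla f_w(x^{k-1})/\gamma_w^k$. This proves (a).

Averaging the inequalities in (a) gives $\langle\nabla f_w(x^{k-1}),d^k\rangle\le-\alpha\gamma_w^ks_k^2$. Part (b) follows from the Cauchy–Schwarz inequality, the definition of $L_i^k$ and (2).

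For (c), sum (b), using $\frac12\gamma_w^{l+1}-\alpha\gamma_w^l\le\frac12(\gamma_w^{l+1}-\gamma_w^l)-\frac12L_0$ and the monotonicity of $\gamma_w^l$. ∎

Since $f_w(x^k)-f_w(x^j)\ge-G_w(x^j)$, part (c) implies

$$L\sum_{k>j}s_k^2\le\kappa\Bigl(2G_w(x^j)+L\sup_{k>j}s_k^2\Bigr).\tag{3}$$

## 3 Upper complexity bounds

### 3.1 Stability of the iterates

We build a Lyapunov function from the series

$$E(t)=\sum_{j\ge0}\frac{t^j}{j!}\,q^{-j(j-1)/2},$$

which appears in the work of Mahler (1940). It is increasing on $[0,\infty)$, and it satisfies $E(0)=1$ and $E'(t)=E(t/q)$.

**Theorem 1.** *With $P=4\kappa^3E(\kappa)$, both methods satisfy*

$$L\sum_{k>j}s_k^2\le P\,G(x^j)\qquad\text{for all }j\ge0.\tag{4}$$

*Moreover, $E(\kappa)\le q^{1/8}\kappa^{3/2}Q$ for $\kappa\ge e$.*

*Proof.* Fix $w$ with $\inf f_w>-\infty$. Put $a_k=G_w(x^k)/\gamma_w^{k+1}$ and $z_k=L/\gamma_w^{k+1}$. The sequence $z_k$ is nonincreasing and lies in $[1,\kappa]$. By (1) and Lemma 2(b), we have $s_k^2\le2z_{k-1}a_{k-1}$ and

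$$a_k\le a_{k-1}+\frac12\Bigl(1-\frac{qz_k}{z_{k-1}}\Bigr)s_k^2\le a_{k-1}\bigl(1+\max\{z_{k-1}-qz_k,0\}\bigr).$$

If $z_{k-1}>qz_k$, then

$$E(z_{k-1})=E(qz_k)+\int_{qz_k}^{z_{k-1}}E(t/q)\,dt\ge E(z_k)(1+z_{k-1}-qz_k).$$

Otherwise we still have $E(z_{k-1})\ge E(z_k)$. Hence $a_kE(z_k)$ is nonincreasing.

It follows that $a_k\le E(\kappa)G_w(x^j)/L_0$ for $k\ge j$, and so $Ls_k^2\le2\kappa^2E(\kappa)G_w(x^j)$ for $k>j$. Insert this in (3) and take the infimum over $w$ to obtain (4).

For the last claim, put $\Lambda=\ln(\kappa/\ln\kappa)$ and $a=\ln q$. The $j$th term of $E(\kappa)$ is

$$\frac{(\ln\kappa)^j}{j!}\exp\Bigl(j\bigl(\Lambda+\tfrac a2\bigr)-\tfrac a2j^2\Bigr)\le\frac{(\ln\kappa)^j}{j!}\exp\frac{(\Lambda+a/2)^2}{2a}\le\frac{(\ln\kappa)^j}{j!}\,q^{1/8}\kappa^{1/2}Q .$$

Summing over $j$ completes the proof. ∎

In the rest of this section, $P\ge2$ may be any constant for which (4) holds. Lemma 2(c) and (4) give

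$$f_i(x^k)\le f_i(x^j)+\tfrac P2G(x^j),\qquad i\in[m],\quad k\ge j.\tag{5}$$

### 3.2 The non-convex case

**Theorem 2.** *At most $\alpha^2PLG(x^0)/\varepsilon^2$ indices $k$ satisfy $\|v(x^k)\|>\varepsilon$. In particular, this number bounds $T_v$.*

*Proof.* Lemma 2(a) gives $\|v(x^{k-1})\|\le\alpha Ls_k$. Apply (4) with $j=0$. ∎

### 3.3 The convex case

Throughout this subsection we make the following assumption.

**Assumption 1.** All $f_i$ are convex, and $\Omega(x^0)$ has diameter at most $R$.

Put $\delta=u_0(x^0)=G(x^0)$, so that $\delta\le LR^2/2$. If $\delta=0$, the sequence is constant by (4). We therefore assume $\delta>0$.

**Lemma 3.** *The set $\Omega^+=\{x:f_i(x)\le f_i(x^0)+P\delta/2,\ i\in[m]\}$ contains every $\Omega(x^k)$ and has diameter at most $D:=PR$.*

*Proof.* The inclusion follows from (5). By Lemma 1 there is $z$ with $f_i(z)\le f_i(x^0)-\delta$ for all $i$. Put $\theta=(1+P/2)^{-1}$. For $x\in\Omega^+$, convexity gives

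$$f_i(z+\theta(x-z))\le f_i(x^0)-(1-\theta)\delta+\theta P\delta/2=f_i(x^0).$$

Thus the diameter of $\Omega^+$ is at most $R/\theta\le PR$. ∎

The usual argument for descent methods applies on any stretch of iterations that is almost monotone.

**Lemma 4.** *If $f_i(x^k)\le f_i(x^l)+u_0(x^k)/2$ for all $i$ and all $j\le l\le k$, then*

$$(k-j+1)\,u_0(x^k)\le3\alpha LD^2.$$

*Proof.* Let $y\in\Omega^+$ attain $u_0(x^k)$. For $j<l\le k$ and all $i$, we have $f_i(x^{l-1})-f_i(y)\ge u_0(x^k)/2$. Lemma 2(a) and the convexity of $f_{w^l}$ yield

$$\|x^l-y\|^2\le\|x^{l-1}-y\|^2-\frac{u_0(x^k)}{\alpha L}+s_l^2 .$$

Since $\sum_ls_l^2\le P\delta/L\le D^2$, summation gives $(k-j)u_0(x^k)\le2\alpha LD^2$. Finally, $u_0(x^k)\le LD^2/2$ by Lemma 1. ∎

Cutting the sequence at every ascent step would introduce a factor $m$ for AC-NGDM. To avoid this, we use each nearly optimal iterate to select a scalarization, whose estimate then restricts all later steps.

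Fix $\eta>0$, and define

$$I_\eta=\{k:\eta<u_0(x^k)\le2\eta\},\qquad S(j,k)=L_0\sum_{j<l\le k}s_l^2 .$$

Suppose that $I_\eta$ is nonempty. Let $j_1=\min I_\eta$, and let $j_{r+1}$ be the first $k\in I_\eta$ with $k>j_r$ and $S(j_r,k)>\eta$. By (4), this produces a finite list $j_1<\dots<j_J$.

**Lemma 5.** *Put $H=\lceil\log_2(2P)\rceil$ and $B=12(1+\lfloor\log_{3/2}\kappa\rfloor)$. Then $J\le\binom{H+B}{B}$.*

*Proof.* For $r<J$, (4) gives $\eta<S(j_r,j_{r+1})\le2P\eta$. Define the height $h_r\in[H]$ by

$$2^{h_r-1}\eta<S(j_r,j_{r+1})\le2^{h_r}\eta .$$

For $r\le p<J$, call $p$ a *record from $r$* if $h_p=\max\{h_r,\dots,h_p\}$.

We first show that there are at most $B$ records from $r$. Choose $w$ with $G_w(x^{j_r})\le2\eta$, and put $\Gamma_p=\gamma_w^{j_p+1}$. Let $p$ be a record from $r$. All steps $j_r<l\le j_p$ satisfy $L_0s_l^2\le2^{h_p}\eta$, so Lemma 2(c) gives

$$G_w(x^{j_p})\le2\eta+\frac{\Gamma_p}{2L_0}2^{h_p}\eta\le\frac{3\Gamma_p}{2L_0}2^{h_p}\eta .$$

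Suppose that $p'>p$ is another record from $r$, with $\Gamma_{p'}\le\frac32\Gamma_p$. By Lemma 2(b), each step $j_p<l\le j_{p'}$ decreases $f_w$ by at least $\frac14\Gamma_ps_l^2$. Hence $S(j_p,j_{p'})\le6\cdot2^{h_p}\eta$.

Each record in $[p,p')$ contributes more than $2^{h_p-1}\eta$ to this sum, so there are fewer than 12 of them. Thus $\Gamma_p$ grows by a factor greater than $3/2$ whenever we advance by 12 records. Since $L_0\le\Gamma_p\le L$, there are at most $B$ records from $r$.

Now let $A_r$ be the multiset of the heights of the records from $r$. For $r<r'<J$, put $h=\max\{h_r,\dots,h_{r'-1}\}$. Every record from $r'$ of height at least $h$ is also a record from $r$. There is a further record from $r$, of height $h$, in $[r,r')$. Therefore $A_r\ne A_{r'}$.

There are $\binom{H+B}B-1$ nonempty multisets with at most $B$ elements from $[H]$, and this number bounds $J-1$. ∎

**Theorem 3.** *At most $3\alpha MP^2LR^2/\varepsilon$ indices $k$ satisfy $u_0(x^k)>\varepsilon$, where*

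$$M=1+\log_q\kappa\ \text{ for AC-SDM},\qquad M=\min\Bigl\{1+m\log_q\kappa,\ 2(\kappa+1)\tbinom{H+B}B\Bigr\}\ \text{ for AC-NGDM}.$$

*In particular, this number bounds $T_u$.*

*Proof.* By Lemma 2(b), step $k$ can increase $f_i$ only if $\gamma_i^{k+1}>q\gamma_i^k$. Hence at most $\log_q\kappa$ steps of AC-SDM, and at most $m\log_q\kappa$ steps of AC-NGDM, increase some objective. These steps cut the indices into intervals on which $f$ is nonincreasing. By Lemma 4, each interval contains at most $3\alpha LD^2/\varepsilon$ indices with $u_0(x^k)>\varepsilon$.

It remains to prove the bound involving $\binom{H+B}B$. Fix $\eta$, and split $I_\eta$ into the $J$ groups $I_\eta\cap[j_r,j_{r+1})$, where $j_{J+1}=\infty$. Every $k$ in the $r$th group satisfies $S(j_r,k)\le\eta$. So at most $\kappa$ steps within the range of this group have $Ls_l^2>\eta$, and they cut the range into at most $\kappa+1$ intervals.

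If $l\le k$ lie in the same interval, Lemma 2(c) gives $f_i(x^k)\le f_i(x^l)+\eta/2$. By Lemma 4, each interval contains at most $3\alpha LD^2/\eta$ elements of $I_\eta$. Lemma 5 now yields

$$|I_\eta|\le(\kappa+1)\binom{H+B}B\frac{3\alpha LD^2}\eta .$$

Sum this over $\eta=\varepsilon,2\varepsilon,4\varepsilon,\dots$. ∎

With a single objective, the iterates return toward the initial level set at a definite speed. This gives a much smaller bound.

**Theorem 4.** *Let $m=1$ and $K=LR^2/\varepsilon$. Then*

$$T_u\le(1+\log_\alpha\kappa)\bigl(2+\alpha K/2+2\alpha\sqrt{PK}\bigr).$$

*Proof.* We may assume $\delta>\varepsilon$. Let $x^*$ minimize $f$, and put $r_k=\|x^k-x^*\|$. Convexity gives

$$r_k^2\le r_{k-1}^2-\frac2{\alpha\gamma_1^k}u_0(x^{k-1})+s_k^2 .$$

Hence $r_k\le R+\sqrt{P\delta/L}$ by (4).

Call step $k$ good if $L_1^k\le\alpha\gamma_1^k$. At most $\log_\alpha\kappa$ steps are not good. A good step decreases $f$ by at least $\frac\alpha2\gamma_1^ks_k^2$, so

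$$r_k^2\le r_{k-1}^2-\frac2{\alpha L}u_0(x^k).\tag{6}$$

Consider a run of consecutive good steps with $k<T_u$. If $r_k>R$, then the segment $[x^*,x^k]$ reaches the level $f(x^0)$ within distance $R$ of $x^*$. By convexity, $u_0(x^k)\ge\delta r_k/R$. With $\tau=\delta/(\alpha LR)\le r_k$, inequality (6) gives

$$r_{k-1}^2\ge r_k^2+2\tau r_k\ge(r_k+\tau/2)^2 .$$

So the run has at most $(2/\tau)\sqrt{P\delta/L}\le2\alpha\sqrt{PK}$ steps with $r_k>R$. By (6), it has at most $1+\alpha K/2$ steps with $r_k\le R$. Adding the runs and the steps between them proves the claim. ∎

## 4 Lower complexity bounds

### 4.1 A sequence of ascent steps

An ascent step must multiply the estimate by more than $q$. We let it multiply the estimate by only $q(1+1/N)$ at each of $N$ consecutive steps. The new gradient, which $L_i^k$ does not involve, is chosen as large as (1) permits, up to a constant.

Take $L=1$ and $L_0=1/\kappa$. Let $N$ be the largest integer with $300Nq^N\le\kappa/\alpha$. Throughout this section, $\kappa$ is large enough that $N\ge4$, and $K\ge\kappa$. Note that $\kappa>300N^2$. Define

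$$t_j=\frac\kappa\alpha\,q^{-j}\Bigl(1+\frac1N\Bigr)^{-j}\quad(0\le j\le N),\qquad \rho_0=1,\qquad \rho_{j+1}^2=\Bigl(1+\frac{t_j}N\Bigr)\rho_j^2\quad(0\le j<N).$$

Then $t_j\ge100Nq^{N-j}$, and therefore

$$400\le t_j\le\kappa,\qquad 10\rho_j\le\rho_{j+1}\le\frac{t_j\rho_j}{16},\qquad \rho_N^2\ge\frac{t_0t_1}{N^2}\ge2\kappa.\tag{7}$$

The maximality of $N$, together with $N\le\log_q\kappa$, gives $N\ln q\ge\ln(\kappa/\ln\kappa)-O(1)$. Hence

$$\rho_N^2\ge\prod_{j<N}q^{N-j}\ge q^{N^2/2}\ge\kappa^{-O(1)}Q.\tag{8}$$

For example, take $\alpha=1.1$, the value used in the experiments of Jiang (2026), and $\kappa=10^6$. Then $N=7$ and $\rho_N^2>10^{27}$.

**Lemma 6.** *Let $\xi_0,\dots,\xi_{N-1}$ be unit vectors, and let $y^{j+1}=y^j-t_j\rho_j\xi_j$. Suppose that*

$$f_1(y^j)=\rho_j^2,\qquad\nabla f_1(y^j)=\rho_j\xi_j\qquad(0\le j<N).\tag{9}$$

*Suppose also that either $m=1$, or $m=2$ and $f_2$ is linear with $\langle\nabla f_2,\xi_j\rangle=\rho_j$ for all $j<N$. Then both methods, started at $y^0$, satisfy $x^j=y^j$ for $j\le N$. If moreover $f_1(y^N)=\rho_N^2$, then $\gamma_1^{N+1}=1/(\alpha t_N)$.*

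*Proof.* Assume that $x^j=y^j$ and $\gamma_1^{j+1}=1/(\alpha t_j)$, as is the case for $j=0$. If $m=2$, then $L_2^k=0$ for all $k$, so $\gamma_2^{j+1}\le\gamma_1^{j+1}$. The vector $d=-t_j\rho_j\xi_j$ therefore satisfies Lemma 2(a), with all weight on $f_1$. Thus $x^{j+1}=y^{j+1}$. If $f_1(y^{j+1})=\rho_{j+1}^2$, then

$$L_1^{j+1}=\frac{2(\rho_{j+1}^2-\rho_j^2+t_j\rho_j^2)}{t_j^2\rho_j^2}=\frac{2(1+1/N)}{t_j}=\frac1{\alpha t_{j+1}}>\gamma_1^{j+1}.$$

The lemma follows by induction. ∎

### 4.2 The non-convex case

**Theorem 5.** *There are a 1-smooth function $f:\mathbb R\to\mathbb R$, a point $x^0$ and a tolerance $\varepsilon$ such that $G(x^0)/\varepsilon^2=K$ and $T_v\ge\rho_N^2K/(8\kappa)$.*

*Proof.* For $0<\beta\le\rho$, put $h=(\rho^2+\beta^2/2)^{1/2}$. Consider the piecewise linear function that takes the values $0,h,-\beta,-\beta,0$ at the points

$$-2h-\beta,\qquad-h-\beta,\qquad0,\qquad\rho^2/\beta-\beta/2,\qquad\rho^2/\beta+\beta/2,$$

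and vanishes outside their range. Let $\psi_{\rho,\beta}$ be its primitive that vanishes on the far left. This function is nonnegative and 1-smooth, with support in $[-4\rho,\rho^2/\beta+\beta/2]$. On $[0,\rho^2/(2\beta)]$ it equals $\rho^2-\beta x$.

Take $\varepsilon=K^{-1/2}$, $\xi_j=-1$ and $x^0=y^0=0$. Define

$$f(x)=\sum_{j<N}\psi_{\rho_j,\rho_j}(x-y^j)+\psi_{\rho_N,2\varepsilon}(x-y^N).$$

The supports are disjoint, because $2\rho_j+4\rho_{j+1}<t_j\rho_j$ by (7). So $f$ is 1-smooth, $G(x^0)=1$, and (9) holds. By Lemma 6, the method reaches $y^N$ through points where $|f'|\ge1>\varepsilon$.

On $[y^N,y^N+\rho_N^2/(4\varepsilon)]$ we have $f'=-2\varepsilon$, and each step moves to the right by at most $2\varepsilon\kappa$. Crossing this interval takes at least $\rho_N^2/(8\kappa\varepsilon^2)$ steps. ∎

### 4.3 The convex case

For a convex function $\phi:\mathbb R^n\to\mathbb R$, let $\hat\phi(x)=\min_p\{\phi(p)+\frac12\|x-p\|^2\}$ be its envelope (Moreau 1965). The envelope is convex and 1-smooth, it satisfies $\hat\phi\le\phi$, and

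$$g\in\partial\phi(p)\quad\Longrightarrow\quad\hat\phi(p+g)=\phi(p)+\tfrac12\|g\|^2,\qquad\nabla\hat\phi(p+g)=g.\tag{10}$$

If $\phi\ge\sigma\|\cdot\|$ with $0<\sigma\le1$, then $\hat\phi\ge\sigma\|\cdot\|-\sigma^2/2$, and hence

$$\operatorname{diam}\{x:\hat\phi(x)\le1\}\le3/\sigma.\tag{11}$$

Put $c_j=2\rho_{j+1}/(t_j\rho_j)$, so that $c_j\le1/8$. Choose unit vectors $\xi_0,\dots,\xi_{N-1}\in\mathbb R^{N+1}$ with $\langle\xi_j,\xi_{j+1}\rangle=-c_j$ and all other pairs orthogonal. Such vectors exist, because the prescribed Gram matrix has eigenvalues at least $3/4$ by diagonal dominance.

Let $y^0=2\xi_0$, and define $y^1,\dots,y^N$ as in Lemma 6. For $j<N$ and $0<\sigma\le1/(4N)$, set

$$p^j=y^j-\rho_j\xi_j,\qquad\ell_j(x)=\tfrac32\rho_j^2+\rho_j\langle\xi_j,x-y^j\rangle,\qquad\phi=\max\{\sigma\|\cdot\|,\ell_0,\dots,\ell_{N-1}\}.$$

**Lemma 7.** *For $j<N$, we have $\ell_j(0)\le0$, $\ell_j(y^N)\le-\rho_j^2$ and $\phi(p^j)=\ell_j(p^j)=\rho_j^2/2$. Moreover, $\rho_N\le\|y^N\|\le N\rho_N^2$.*

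*Proof.* First let $x=y^l-\theta\rho_l\xi_l$, with $l<j$ and $0\le\theta\le2$. Then $x-y^j$ is a combination of $\xi_l,\dots,\xi_{j-1}$. The coefficient of $\xi_{j-1}$ is at least $(t_{j-1}-2)\rho_{j-1}\ge\frac34t_{j-1}\rho_{j-1}$. Hence $\langle\xi_j,x-y^j\rangle\le-\frac32\rho_j$, and $\ell_j(x)\le0$. This covers $x=p^l$ for $l<j$, and $x=0$ for $j\ge1$. Also $\ell_0(0)=-1/2$.

Next let $x=p^l$ with $l>j$, or let $x=y^N$. Then $y^j-x$ is a combination of $\xi_j,\dots,\xi_{N-1}$. The coefficient of $\xi_j$ is $t_j\rho_j$, and that of $\xi_{j+1}$, if present, lies in $[0,t_{j+1}\rho_{j+1}]$. Since $t_{j+1}\le t_j/2$,

$$c_jt_{j+1}\rho_{j+1}\le(1+t_j/N)\rho_j\le t_j\rho_j/2 .$$

Therefore $\langle\xi_j,x-y^j\rangle\le-t_j\rho_j/2$, and $\ell_j(x)\le-\rho_j^2$.

For $j\le N$ we have

$$\|y^j\|\le2+\sum_{i<j}t_i\rho_i^2=2+N(\rho_j^2-1)\le N\rho_j^2 .$$

Thus $\sigma\|p^j\|\le2N\sigma\rho_j^2\le\rho_j^2/2=\ell_j(p^j)$ for $j<N$. Finally,

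$$\|y^N\|\ge-\langle\xi_{N-1},y^N\rangle=(t_{N-1}-2)\rho_{N-1}\ge\rho_N.\qquad∎$$

**Theorem 6.** *There is an instance with $m=1$ that satisfies Assumption 1, with $R^2/\varepsilon=K$ and*

$$T_u\ge\frac{K+\rho_N\sqrt K}{90\kappa}.$$

*Proof.* Take $\varepsilon=1/2$, $\sigma=\sqrt{18/K}\le1/(4N)$ and $R=3/\sigma$. Let $f=\hat\phi$ and $x^0=y^0$. By Lemma 7 and (10), condition (9) holds and $\min f=0$. Assumption 1 follows from (11). By Lemma 6, the method reaches $y^N$ through points where $f\ge1$.

All $\ell_j$ are nonpositive on the segment $[0,y^N]$. At a point $x$ of this segment with $\|x\|\ge1/\sigma$, (10) therefore gives $\nabla f(x)=\sigma x/\|x\|$ and $f(x)>1/2$. The step from such a point is directed toward the origin and has length at most $\kappa\sigma$. Hence

$$T_u\ge\frac{\rho_N-1/\sigma}{\kappa\sigma}.$$

As a second instance, take the envelope of $\sigma|\cdot|$ on $\mathbb R$, with $x^0=3/(2\sigma)$. The same argument gives $T_u\ge1/(2\kappa\sigma^2)$.

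The larger of these two bounds is at least their average with weights $1/5$ and $4/5$. This average equals $(\sigma^{-2}+\rho_N\sigma^{-1})/(5\kappa)$, which proves the claim. ∎

We now add a linear objective that decreases during the climb. It blocks the way back, and the method is forced along a long valley outside the initial level set.

**Theorem 7.** *For each of the two methods, there are instances on $\mathbb R^{N+1}$ with $m=2$ and $f_2$ linear that satisfy Assumption 1 and have the following properties.*

*(a) In the first instance, $R^2/\varepsilon=K$ and $T_u\ge\rho_N^4K/(4\kappa^2)$.*

*(b) In the second, $u_0(x^0)\le1$, and the sequence is constant from $x^N$ onward. The point $x^N$ is a Pareto solution, and $f_1(x^N)-f_1(x^0)=\rho_N^2-1$.*

*Proof.* Take $\sigma=1/(4N)$ and $R=12N$. Let $\omega$ be a unit vector orthogonal to all $\xi_j$. Let $b$ be the vector in the span of the $\xi_j$ with $\langle b,\xi_j\rangle=\rho_j$ for all $j<N$. By the eigenvalue bound and (7),

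$$\|b\|^2\le\frac43\sum_{j<N}\rho_j^2\le\frac{\rho_N^2}{50}.$$

Put $\bar\gamma_1=1/(\alpha t_N)$. Put $\bar\gamma_2=\bar\gamma_1$ for AC-SDM, and $\bar\gamma_2=1/\kappa$ for AC-NGDM. For a parameter $\tau\in[0,1]$, let

$$\zeta_i=\alpha\bar\gamma_i\tau\in[\tau/\kappa,1/4],\qquad g=-b-\zeta_1\omega .$$

Then $\|g\|^2\le\rho_N^2/4$. Define

$$\ell_N(x)=\rho_N^2+\tfrac12\|g\|^2+\langle g,x-y^N\rangle,\qquad f_2(x)=\langle b-\zeta_2\omega,x\rangle .$$

Let $f_1$ be the envelope of $\max\{\phi,\ell_N\}$, and let $x^0=y^0$.

*The climb.* For $j<N$ we have $p^j-y^N=\sum_{i=j}^{N-1}t_i\rho_i\xi_i-\rho_j\xi_j$ and $\langle g,\xi_i\rangle=-\rho_i$. Using $\rho_N^2\le(1+t_{N-1}/4)\rho_{N-1}^2$, we obtain

$$\ell_N(p^j)\le\tfrac98\rho_N^2-(t_{N-1}-1)\rho_{N-1}^2\le0 .$$

Lemma 7 and (10) now give (9), and Assumption 1 follows from (11). By Lemma 6, $x^j=y^j$ for $j\le N$. Moreover, $f_1(p^j)\le\rho_j^2/2$ and $f_2(y^j)-f_2(p^j)=\rho_j^2$, so

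$$u_0(x^j)\ge1/2\qquad(j<N).\tag{12}$$

*The valley.* For $0\le z\le\rho_N^2$, put $x(z)=y^N+z\omega$ and $p(z)=x(z)-g$. Then

$$\ell_N(p(z))=\rho_N^2-\tfrac12\|g\|^2-\zeta_1z\ge\rho_N^2/2 .$$

By Lemma 7, the other pieces satisfy

$$\ell_j(p(z))=\ell_j(y^N)+\rho_j^2\le0\quad(j<N),\qquad\sigma\|p(z)\|\le2N\sigma\rho_N^2=\rho_N^2/2 .$$

Thus $\ell_N$ attains the maximum at $p(z)$, and (10) gives

$$f_1(x(z))=\rho_N^2-\zeta_1z,\qquad\nabla f_1(x(z))=g .$$

In particular $f_1(y^N)=\rho_N^2$. Lemma 6 and the update rules then give $\gamma_i^{N+1}=\bar\gamma_i$ for $i=1,2$.

With these estimates, $d=\tau\omega$ satisfies Lemma 2(a) at $x(z)$ with $w=(\frac12,\frac12)$, because

$$\langle\nabla f_i,d\rangle=-\zeta_i\tau=-\alpha\bar\gamma_i\|d\|^2,\qquad\nabla f_w=-\tfrac12(\zeta_1+\zeta_2)\omega=-\tfrac\alpha2(\bar\gamma_1+\bar\gamma_2)d .$$

Both objectives are affine along the valley, so the estimates do not change there. Consequently $x^{N+k}=x(k\tau)$ as long as $k\tau\le\rho_N^2$.

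(a) Take $\varepsilon=R^2/K<1/2$ and $\tau=4\kappa\varepsilon/\rho_N^2$. By (7), $\tau\le1$. For $z\le\rho_N^2/2$, comparison with $x(\rho_N^2)$ gives

$$u_0(x(z))\ge\frac\tau\kappa\cdot\frac{\rho_N^2}2=2\varepsilon .$$

Together with (12), this yields

$$T_u\ge\frac{\rho_N^2}{2\tau}=\frac{\rho_N^4K}{1152N^2\kappa}\ge\frac{\rho_N^4K}{4\kappa^2}.$$

(b) Take $\tau=0$. Then $x^k=y^N$ for all $k\ge N$. This point minimizes $f_1+f_2$, so it is a Pareto solution. Finally, $f_1\ge0$ and $f_1(x^0)=1$ imply $u_0(x^0)\le1$. ∎

By (8), part (b) shows that (5) is sharp up to powers of $\kappa$, even for the final point. In part (a), $\Omega(x^N)$ contains a segment of length $\rho_N^2$, while $R=12N$. So Lemma 3 is sharp in the same sense. This determines the worst-case size of the level set in the convex rates of Jiang (2026).

We can now combine the bounds. Fix one of the methods and the values of $m$ and $\kappa$. Let $\mathcal T_v(K)$ be the supremum of $T_v$ over all instances, in any dimension, with $LG(x^0)/\varepsilon^2\le K$. Let $\mathcal T_u(K)$ be the supremum of $T_u$ over all instances that satisfy Assumption 1 with $LR^2/\varepsilon\le K$.

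**Theorem 8.** *There are constants $C$ and $\kappa_0$, depending only on $\alpha$, such that for all $K\ge\kappa\ge\kappa_0$,*

$$\begin{aligned}
\kappa^{-C}QK&\le\mathcal T_v(K)\le\kappa^CQK&&(m\ge1),\\
\kappa^{-C}\bigl(K+\sqrt{QK}\bigr)&\le\mathcal T_u(K)\le\kappa^C\bigl(K+\sqrt{QK}\bigr)&&(m=1),\\
\kappa^{-C}Q^2K&\le\mathcal T_u(K)\le\mu\,\kappa^CQ^2K&&(m\ge2).
\end{aligned}$$

*Here $\mu=1$ for AC-SDM, and $\mu=\min\{m,\kappa^{C\ln\ln\kappa}\}$ for AC-NGDM. In particular, $\mathcal T_u(K)=Q^{2+o(1)}K$ as $\kappa\to\infty$, uniformly in $m\ge2$ and $K\ge\kappa$.*

*Proof.* The upper bounds follow from Theorems 1–4. For the factor $\mu$, note that $H=O(\ln^2\kappa)$ and $B=O(\ln\kappa)$, so

$$\binom{H+B}B\le(H+1)^B\le\kappa^{O(\ln\ln\kappa)}.$$

The lower bounds follow from (8) and Theorems 5–7. They extend to larger $m$, because repeating an objective changes neither the iterates nor $v$, $u_0$, $G$ and $\Omega$. ∎

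## 5 A modified estimate with polynomial cost

The examples exploit the fact that $L_i^k$ ignores $\nabla f_i(x^k)$. The next iteration computes this gradient anyway. We may therefore replace $L_i^k$ in step 3 of Algorithm 1 by

$$\widetilde L_i^k=\max\Bigl\{L_i^k,\ \frac{\|\nabla f_i(x^k)-\nabla f_i(x^{k-1})\|}{\|d^k\|}\Bigr\}.\tag{13}$$

The second quotient is the local estimate used by Malitsky and Mishchenko (2020). Hoai and Yen (2025) use gradient differences for several objectives.

**Theorem 9.** *With the estimate (13), both methods satisfy (4) with $P=4\kappa^6$. Consequently, for $\kappa\ge2$ and uniformly in $m$,*

$$T_v\le4\alpha^2\kappa^6\,\frac{LG(x^0)}{\varepsilon^2},\qquad\text{and}\qquad T_u\le\kappa^{O(1)}\frac{LR^2}\varepsilon\ \text{ under Assumption 1.}$$

*Proof.* Property (2) still holds, and hence so does Lemma 2. For $w=w^k$, that lemma and (13) give

$$\alpha\gamma_w^{k+1}s_{k+1}\le\|\nabla f_w(x^k)\|\le\alpha\gamma_w^ks_k+\gamma_w^{k+1}s_k .$$

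Hence $s_{k+1}\le2s_k$.

Now fix $j$ and any $w$ with $\inf f_w>-\infty$. Put $\theta_k=\gamma_w^{k+1}/\gamma_w^k$ and $W_k=G_w(x^k)+\frac12\gamma_w^{k+1}s_k^2$. By Lemma 2(b),

$$W_k\le G_w(x^{k-1})+(\theta_k-1)\gamma_w^ks_k^2 .$$

For $k=j+1$, (1) and Lemma 2(b) give $\gamma_w^ks_k^2\le2\kappa G_w(x^j)$. Therefore

$$W_{j+1}\le\kappa(2\theta_{j+1}-1)G_w(x^j)\le\kappa\theta_{j+1}^4G_w(x^j).$$

For $k>j+1$, the bound $s_k\le2s_{k-1}$ gives

$$W_k\le\max\{1,8(\theta_k-1)\}W_{k-1}\le\theta_k^4W_{k-1}.$$

The last step uses $\min_\theta(\theta^4-8\theta+8)=8-6\cdot2^{1/3}>0$.

Thus $W_k\le\kappa(\gamma_w^{k+1}/L_0)^4G_w(x^j)$, and so

$$Ls_k^2\le2LW_k/\gamma_w^{k+1}\le2\kappa^5G_w(x^j).$$

Inequality (3) now yields (4) with $P=4\kappa^6$.

The proofs of Theorems 2 and 3 apply unchanged. Since now $H,B=O(\ln\kappa)$, we have $\binom{H+B}B\le2^{H+B}\le\kappa^{O(1)}$. ∎

## 6 Conclusion

Logarithmically many ascent steps can multiply the running time of AC-SDM and AC-NGDM by a quasi-polynomial function of $L/L_0$. For one convex objective, this loss affects only a lower-order term. With a second objective it can be permanent, and the leading term is multiplied by $Q^2$. The examples are adversarial and do not conflict with the good performance reported on standard test problems. The estimate (13) rules out such superpolynomial behavior.

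We have not optimized the powers of $\kappa$, and we do not know whether the factor $\mu$ for AC-NGDM is necessary when $m$ grows with $\kappa$. The sharp constant for the last iterate also remains open. Theorem 3 and (5) give $u_0(x^k)\le3\alpha MP^3LR^2/(k+1)$ for every $k$, while our lower bound forces only the second power of $Q$.

## References

De Santis M, Eichfelder G, Porcelli M (2026) Objective-function free multi-objective optimization: rate of convergence and performance of an Adagrad-like algorithm. Comput Optim Appl. arXiv:2602.05893

Fliege J, Svaiter BF (2000) Steepest descent methods for multicriteria optimization. Math Methods Oper Res 51:479–494

Fliege J, Vaz AIF, Vicente LN (2019) Complexity of gradient descent for multiobjective optimization. Optim Methods Softw 34:949–959

Gonçalves MLN, Grapiglia GN, Melo JG (2026) An adaptive line-search-free multiobjective gradient method and its iteration-complexity analysis. Optimization Online

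Hoai PT, Yen HTH (2025) Steepest descent method using novel adaptive stepsizes for unconstrained nonlinear multiobjective programming. Optimization Online

Jiang S (2026) Auto-conditioned gradient descent methods for multiobjective optimization. arXiv:2611.17949

Lan G, Li T, Xu Y (2024) Projected gradient methods for nonconvex and stochastic smooth optimization: new complexities and auto-conditioned stepsizes. arXiv:2412.14291

Mahler K (1940) On a special functional equation. J London Math Soc 15:115–123

Malitsky Y, Mishchenko K (2020) Adaptive gradient descent without descent. In: Proceedings of ICML. arXiv:1910.09529

Moreau JJ (1965) Proximité et dualité dans un espace hilbertien. Bull Soc Math France 93:273–299

Sion M (1958) On general minimax theorems. Pacific J Math 8:171–176

Tanabe H, Fukuda EH, Yamashita N (2023) Convergence rates analysis of a multiobjective proximal gradient method. Optim Lett 17:333–350

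Tanabe H, Fukuda EH, Yamashita N (2024) New merit functions for multiobjective optimization and their properties. Optimization 73

Yagishita S, Ito M (2025) Simple linesearch-free first-order methods for nonconvex optimization. arXiv:2509.14670

Yang J, Li X, Fatkhullin I, He N (2023) Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. arXiv:2305.12475
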